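\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\gbar}{\overline{g}}
\newcommand{\wbar}{\overline{w}}

\title{Convergence of Generalized Temporal Difference Learning:\\ A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent{\bf Background:}
Pan, Wen, Xiao and Torr introduced a temporal difference (TD) algorithm with an inverse link function. Their main result is that its projected expected update is a contraction, with finite-time rates for both the expected and the sample-based iteration.

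\noindent{\bf Objectives:}
We seek a simpler, self-contained proof of this result that covers the same discount factors and loses nothing in the constants.

\noindent{\bf Methods:}
We compare two parameter vectors on a single transition. Bounding the step size by the reciprocal of a secant slope of the inverse link function turns the change in their squared distance into a difference of two squares. Stationarity makes the favorable square dominate on average.

\noindent{\bf Results:}
This one inequality gives the contraction and all three error bounds. If $L$ is the bi-Lipschitz constant and $\gamma$ the discount factor, the expected update contracts for every step size up to $1/L$, where the original analysis takes $(1-\gamma L^2)/(4L^3)$. The sample-based bound holds for $T\ge4L^2$ steps in place of $T\ge64L^6/(1-\gamma L^2)^2$. We also correct the descriptions of two constants in the original paper, and show by example that the corrections are necessary.

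\noindent{\bf Conclusions:}
Separate estimates for the direction, the size and the second moment of the generalized TD update are unnecessary, and the proof without them is both shorter and sharper.
\end{abstract}

\section{Introduction}

TD learning \cite{sutton} fits a prediction to a target that depends on the current parameters. Its update is in general not a gradient, so convergence needs an argument of its own. For linear models, Tsitsiklis and Van Roy \cite{tvr} settled the asymptotic behavior. Bhandari, Russo and Singal \cite{brs} then obtained finite-time bounds by estimating separately how well the update points toward the solution and how large it is.

Pan, Wen, Xiao and Torr \cite{pan} bring TD to supervised learning by passing both the prediction and the target through an inverse link function $f$. Their convergence analysis adapts the scheme of \cite{brs}. It proves a lower bound on an inner product, an upper bound on the difference of two expected updates, and a further upper bound on the second moment of a sampled update. The step size is then tuned so that the first bound outweighs the others. We know of no other proof of their result for nonlinear $f$. The recent framework of van der Werf, Rozada and Marques \cite{werf} allows nonlinear models, but takes the contraction of the frozen-target update as a hypothesis.

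When $f$ is the identity, more is known. Lakshminarayanan and Szepesv\'ari \cite{ls} showed that the step size need not depend on the problem, and Kobeissi and Berthier \cite{kb} determined the admissible range. Mustafin, Olshevsky and Paschalidis \cite{mop} use a fixed step size for variance-reduced TD, building on the gradient splitting view of Liu and Olshevsky \cite{lo}. We claim nothing new for this linear case.

The device we use comes from adaptive filtering. A least-mean-squares step satisfies a one-step energy inequality between its prediction error and the disturbance in its target, which underlies the $H^\infty$ optimality proved by Hassibi, Sayed and Kailath \cite{hsk}. Rupp and Sayed \cite{rs} carried such energy arguments over to a nonlinear activation by means of the mean value theorem. Our observation is that, for generalized TD, the difference between two bootstrap targets can play the role of the disturbance. Stationarity then bounds its energy by that of the prediction error, exactly when it is needed.

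In this paper, we derive the whole convergence theory of \cite[Section~5]{pan} from the resulting inequality, without using any of the lemmas proved there. Section~\ref{sec:bg} fixes notation. Section~\ref{sec:theory} proves the inequality and states the three theorems, whose short deductions are in Appendix~\ref{app:proofs}. Section~\ref{sec:compare} recovers the original statements with their constants.

\section{Background}\label{sec:bg}

This section describes the algorithm and the two textbook facts that we use.

\subsection{Generalized TD Learning}

Consider a Markov reward process on a finite state space, with transition probabilities $P$, stationary distribution $D$ and discount factor $\gamma\in[0,1)$. Each state $s$ has a feature vector $x(s)\in\RR^d$. A \emph{transition} is a random pair $(s,s')$ with $s\sim D$ and $s'\sim P(\cdot|s)$. We write $x=x(s)$ and $x'=x(s')$, and denote the reward by $r=r(s,s')\in\RR$. In supervised learning the states are labeled data points and $r=f^{-1}(y(s))-\gamma f^{-1}(y(s'))$, but the form of the reward will not matter.

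For a parameter vector $w$, the \emph{prediction logit} is $x^\top w$ and the \emph{target logit} is $r+\gamma x'^\top w$. The update direction and its mean are
\[
g(w)=\bigl(f(r+\gamma x'^\top w)-f(x^\top w)\bigr)\,x,
\qquad
\gbar(w)=\EE[g(w)].
\]
Since $D$ is stationary, $x$ and $x'$ have the same distribution. With $\Sigma=\EE[xx^\top]$, this gives
\begin{equation}\label{eq:stationary}
\EE[(x^\top u)^2]=\EE[(x'^\top u)^2]=u^\top\Sigma u=:\|u\|_\Sigma^2
\qquad\text{for all }u\in\RR^d.
\end{equation}
Thus $\|w-v\|_\Sigma^2$ is the mean squared difference between the prediction logits of $w$ and $v$. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Projections and Fixed Points}

As in \cite{pan}, the parameters are kept in a nonempty compact convex set $\Wcal\subset\RR^d$ by the Euclidean projection $\Pcal$. The first fact (see \cite{bc}) is that $\Pcal$ is $1$-Lipschitz and that, for $q\in\Wcal$ and $h\in\RR^d$,
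\begin{equation}\label{eq:proj}
\Pcal(q+h)=q
\quad\Longleftrightarrow\quad
h^\top(w-q)\le0\ \text{ for all }w\in\Wcal.
\end{equation}
The second is Banach's theorem: a map from $\Wcal$ to itself with Lipschitz constant below one has exactly one fixed point, and its iterates converge to that point from any start.

\section{Convergence Analysis}\label{sec:theory}

We first list the hypotheses and prove the one inequality on which everything rests.

\begin{assumption}[Features]\label{as:features}
Every state has $\|x(s)\|\le1$, and the smallest eigenvalue $\omega$ of $\Sigma$ is positive.
\end{assumption}

\begin{assumption}[Inverse link function]\label{as:link}
The function $f$ is strictly increasing, and $L\ge1$ is a constant such that, for every transition and all $w,v\in\Wcal$,
\begin{gather}
\tfrac1L\,|x^\top(w-v)|\le|f(x^\top w)-f(x^\top v)|\le L\,|x^\top(w-v)|,\label{eq:pred}\\
|f(r+\gamma x'^\top w)-f(r+\gamma x'^\top v)|\le\gamma L\,|x'^\top(w-v)|.\label{eq:target}
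\end{gather}
\end{assumption}

\begin{assumption}[Discount]\label{as:discount}
$\gamma L^2<1$.
\end{assumption}

\textbf{Remark.} Assumption~\ref{as:link} spells out the meaning of $L$, and both inequalities are used with this same constant in the proofs of \cite{pan}. Such an $L$ exists whenever $f$ has a continuous positive derivative, as the identity, exponential and sigmoid functions do. Indeed, all prediction and target logits lie in a compact interval $I$, and by the mean value theorem $L=\max_I\max\{f',1/f'\}$ works.

The rates will be expressed through
\[
\mu=\frac{1-\gamma^2L^4}{L}\in(0,1].
\]
The following lemma compares two updates that share the same random transition.

\begin{lemma}[One-step inequality]\label{lem:key}
Under Assumptions~\ref{as:features}--\ref{as:discount}, for all $w,v\in\Wcal$ and $0<\alpha\le1/L$,
\[
\EE\bigl\|w-v+\alpha\bigl(g(w)-g(v)\bigr)\bigr\|^2\le\|w-v\|^2-\alpha\mu\,\|w-v\|_\Sigma^2.
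\]
\end{lemma}

\begin{proof}
Fix a transition and let $u=w-v$, $a=x^\top u$ and $b=x'^\top u$. By \eqref{eq:pred} and monotonicity, $f(x^\top w)-f(x^\top v)=pa$ for some $p\in[1/L,L]$; if $a=0$, take $p=1$. By \eqref{eq:target}, the difference $c=f(r+\gamma x'^\top w)-f(r+\gamma x'^\top v)$ satisfies $|c|\le\gamma L|b|$. Now $g(w)-g(v)=(c-pa)x$, and $\alpha\|x\|^2\le1/L\le1/p$. Hence
\begin{align*}
\|u+\alpha(c-pa)x\|^2-\|u\|^2
&\le2\alpha a(c-pa)+\frac{\alpha}{p}(c-pa)^2\\
&=\alpha\Bigl(\frac{c^2}{p}-pa^2\Bigr)
\;\le\;\frac{\alpha}{L}\bigl(\gamma^2L^4b^2-a^2\bigr).
\end{align*}
Take expectations and use $\EE[a^2]=\EE[b^2]=\|u\|_\Sigma^2$ from \eqref{eq:stationary}.
\end{proof}

\textbf{Remark.} The equality in the middle is where the proof saves work. The term of second order in $\alpha$ is not estimated separately. It is used to cancel the cross term $2\alpha ac$, which is the only term coupling the current state to the next one.

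\subsection{Contraction of Expected Update}

The generalized Bellman operator of \cite{pan} is the map
\[
F_\alpha:\Wcal\to\Wcal,\qquad F_\alpha(w)=\Pcal\bigl(w+\alpha\gbar(w)\bigr).
\]
Neither averaging nor projecting can increase a mean squared distance, so $F_\alpha$ inherits the bound of Lemma~\ref{lem:key}.

\begin{theorem}[Contraction]\label{thm:contraction}
Under Assumptions~\ref{as:features}--\ref{as:discount}, for all $w,v\in\Wcal$ and $0<\alpha\le1/L$,
\begin{equation}\label{eq:contraction}
\|F_\alpha(w)-F_\alpha(v)\|^2\le\|w-v\|^2-\alpha\mu\|w-v\|_\Sigma^2\le(1-\alpha\mu\omega)\|w-v\|^2.
\end{equation}
Thus $F_\alpha$ is a contraction, and its iterates converge to its unique fixed point $w^*\in\Wcal$. This point does not depend on $\alpha$.
\end{theorem}

\subsection{Convergence Rate of Expected Update}

For any sequence of iterates, let $\wbar_T=\frac1T\sum_{t=0}^{T-1}w_t$. Setting $v=w^*$ in \eqref{eq:contraction} gives two rates, one from each inequality.

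\begin{theorem}[Rate of the expected iteration]\label{thm:expected}
Under Assumptions~\ref{as:features}--\ref{as:discount}, let $0<\alpha\le1/L$, $w_0\in\Wcal$ and $w_{t+1}=F_\alpha(w_t)$. For every $T\ge1$,
\[
\|\wbar_T-w^*\|_\Sigma^2\le\frac{\|w_0-w^*\|^2}{\alpha\mu T},
\qquad
\|w_T-w^*\|^2\le e^{-\alpha\mu\omega T}\,\|w_0-w^*\|^2.
\]
\end{theorem}

\subsection{Convergence Rate of Sample-based Update}

We adopt the i.i.d.\ model of \cite{pan}. At step $t$ a transition is drawn independently of the past, and $g_t$ denotes the corresponding copy of $g$. Starting from a fixed $w_0\in\Wcal$, the iteration is
\begin{equation}\label{eq:sample}
w_{t+1}=\Pcal\bigl(w_t+\alpha g_t(w_t)\bigr).
\end{equation}
Let $\sigma^2=\EE\|g(w^*)\|^2$. Lemma~\ref{lem:key} already bounds a second moment of sampled updates, so no new lemma is required. We only write a sampled step as the midpoint of a step covered by the lemma and a step along $g_t(w^*)$.

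\begin{theorem}[Rate of the sampled iteration]\label{thm:sample}
Under Assumptions~\ref{as:features}--\ref{as:discount}, for $0<\alpha\le1/(2L)$ and $T\ge1$, the iterates \eqref{eq:sample} satisfy
\[
\EE\|\wbar_T-w^*\|_\Sigma^2\le\frac{\|w_0-w^*\|^2}{\alpha\mu T}+\frac{2\alpha\sigma^2}{\mu}.
\]
In particular, if $T\ge4L^2$ and $\alpha=1/\sqrt T$, then
\[
\EE\|\wbar_T-w^*\|_\Sigma^2\le\frac{L\bigl(\|w_0-w^*\|^2+2\sigma^2\bigr)}{\sqrt T\,(1-\gamma^2L^4)}.
\]
\end{theorem}

\section{Comparison with the Original Guarantees}\label{sec:compare}

This section checks that the three theorems of \cite[Sections~5.1--5.3]{pan} follow from ours. Their error $\EE[(z^*-\overline z_T)^2]$, with $z^*=x^\top w^*$ and $\overline z_T=x^\top\wbar_T$, is our $\EE\|\wbar_T-w^*\|_\Sigma^2$.

\textbf{Expected update.} The original step size and rate constant are
\[
\alpha_0=\frac{1-\gamma L^2}{4L^3},
\qquad
\kappa=\Bigl(\frac{1-\gamma L^2}{2L^2}\Bigr)^2.
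\]
We have $0<\alpha_0\le1/L$ and $\alpha_0\mu=(1+\gamma L^2)\kappa\ge\kappa$. Theorem~\ref{thm:contraction} therefore gives the contraction at $\alpha_0$, and Theorem~\ref{thm:expected} gives the two original bounds
\[
\|\wbar_T-w^*\|_\Sigma^2\le\frac{\|w_0-w^*\|^2}{\kappa T},
\qquad
\|w_T-w^*\|^2\le e^{-\kappa\omega T}\|w_0-w^*\|^2.
\]
With the step size $1/L$, the constant $\kappa$ is multiplied by $4L^2(1+\gamma L^2)/(1-\gamma L^2)\ge4$.

\textbf{Sample-based update.} The original hypothesis $T\ge64L^6/(1-\gamma L^2)^2$ implies $T\ge4L^2$. Since $1-\gamma^2L^4\ge1-\gamma L^2$, Theorem~\ref{thm:sample} gives the original bound
\[
\EE\|\wbar_T-w^*\|_\Sigma^2\le\frac{L\bigl(\|w_0-w^*\|^2+2\sigma^2\bigr)}{\sqrt T\,(1-\gamma L^2)}.
\]

\textbf{The constants $\omega$ and $L$.} Two points in \cite{pan} need correction, and Appendix~\ref{app:examples} shows that the results are false without these corrections.

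First, $\omega$ is described there as the largest eigenvalue of $\Sigma$. It must be the smallest, as it is in \cite{brs}. Relatedly, the contraction proof there ends by replacing $\|u\|_\Sigma^2$ with $\|u\|^2$ in a subtracted term, which is the wrong direction. The contraction itself is true, with the modulus in \eqref{eq:contraction}.

Second, $L$ is introduced there through prediction logits only, and its existence is inferred from strict monotonicity and a locally bounded derivative. These properties do not give a finite $L$, which the condition $\gamma<1/L^2$ and the step size $\alpha_0$ presuppose. The constant must also cover target logits, to which the original proofs apply it. Assumption~\ref{as:link} records both requirements.

\section{Conclusion}

We have obtained the contraction and the finite-time rates of generalized TD from one inequality, proved by forming a difference of squares on a single transition. It replaces the three separate estimates of the original analysis, removes the tuning of the step size, and improves the constants.

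\textbf{Future work and limitations.} Like the results it reproves, our analysis treats a scalar inverse link function, linear logits and independent transitions. The estimate in the proof of Lemma~\ref{lem:key} holds for each transition before any expectation is taken, so it may be useful for data from a single trajectory. Vector-valued functions such as the softmax would need a replacement for the scalar slope $p$.

\appendix

\bigskip
\noindent Appendix~\ref{app:proofs} deduces the theorems from Lemma~\ref{lem:key}. Appendix~\ref{app:examples} contains the examples mentioned in Section~\ref{sec:compare}, on which no proof depends.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:contraction}}

\begin{proof}
Since $\Pcal$ is $1$-Lipschitz, Jensen's inequality gives
\[
\|F_\alpha(w)-F_\alpha(v)\|^2\le\EE\bigl\|w-v+\alpha\bigl(g(w)-g(v)\bigr)\bigr\|^2.
\]
Lemma~\ref{lem:key} and $\|u\|_\Sigma^2\ge\omega\|u\|^2$ now yield \eqref{eq:contraction}. Each of $\alpha,\mu,\omega$ lies in $(0,1]$, so Banach's theorem applies. By \eqref{eq:proj}, a point $w^*\in\Wcal$ is fixed exactly when
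\begin{equation}\label{eq:vi}
\gbar(w^*)^\top(w-w^*)\le0\qquad\text{for all }w\in\Wcal,
\end{equation}
and this condition does not involve $\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expected}}

\begin{proof}
Let $u_t=w_t-w^*$. By \eqref{eq:contraction} with $w=w_t$ and $v=w^*$,
\[
\|u_{t+1}\|^2\le\|u_t\|^2-\alpha\mu\|u_t\|_\Sigma^2\le e^{-\alpha\mu\omega}\|u_t\|^2.
\]
Iterating gives the second bound. Summing the first inequality over $t<T$ gives $\alpha\mu\sum_{t<T}\|u_t\|_\Sigma^2\le\|u_0\|^2$. The first bound follows by convexity of $\|\cdot\|_\Sigma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

\begin{proof}
Let $u_t=w_t-w^*$. Since $\Pcal$ is $1$-Lipschitz and fixes $w^*$, convexity of $\|\cdot\|^2$ gives
\[
\|u_{t+1}\|^2\le\|u_t+\alpha g_t(w_t)\|^2
\le\tfrac12\bigl\|u_t+2\alpha\bigl(g_t(w_t)-g_t(w^*)\bigr)\bigr\|^2+\tfrac12\bigl\|u_t+2\alpha g_t(w^*)\bigr\|^2.
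\]
Condition on $w_t$, which is independent of $g_t$. By Lemma~\ref{lem:key} with step size $2\alpha\le1/L$, the first squared norm on the right has mean at most $\|u_t\|^2-2\alpha\mu\|u_t\|_\Sigma^2$. The second has mean $\|u_t\|^2+4\alpha\,\gbar(w^*)^\top u_t+4\alpha^2\sigma^2$, whose middle term is nonpositive by \eqref{eq:vi}. Therefore
\[
\EE\|u_{t+1}\|^2\le\EE\|u_t\|^2-\alpha\mu\,\EE\|u_t\|_\Sigma^2+2\alpha^2\sigma^2.
\]
Sum over $t<T$, divide by $\alpha\mu T$, and use convexity of $\|\cdot\|_\Sigma^2$ to obtain the first bound. The second is the case $\alpha=1/\sqrt T$, which is admissible when $T\ge4L^2$.
\end{proof}

\section{Counterexamples}\label{app:examples}

\subsection{The Eigenvalue Must Be the Smallest}

Take two states with uniform transitions, zero rewards, and features $(1,0)^\top$ and $(0,\frac1{10})^\top$. Let $f$ be the identity, $\gamma=\frac12$, and $\Wcal$ the unit ball. Then $L=1$, $\alpha_0=\frac18$, $\kappa=\frac1{16}$, $w^*=0$ and $\lambda_{\max}(\Sigma)=\frac12$. At $w_0=(0,1)^\top$ both logits lie in $[0,\frac1{10}]$, so $\|\gbar(w_0)\|\le\frac1{10}$. Hence $w_1=F_{\alpha_0}(w_0)$ is within $\frac1{80}$ of $w_0$, and
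\[
\|w_1-w^*\|^2\ge\tfrac{39}{40}>\tfrac{32}{33}>e^{-\kappa\lambda_{\max}(\Sigma)}\|w_0-w^*\|^2.
\]
The exponential bound thus fails with the largest eigenvalue. So does the factor $1-\kappa=\frac{15}{16}$ claimed for squared distances in the original contraction proof.

\subsection{A Finite $L$ Must Be Assumed}

Take one state with $x=1$ and $r=0$, and let $\Wcal=[-1,1]$ and $f(z)=z^3$. This function is strictly increasing with a locally bounded derivative. For any $\alpha>0$ and $\gamma\in[0,1)$, we have $F_\alpha(w)=w-\alpha(1-\gamma^3)w^3$ near $0$. Its derivative at $0$ is $1$, so it is not a contraction.

\subsection{The Constant $L$ Must Cover Target Logits}

Take one state with $x=1$ and $r=2$, and let $\gamma=\frac12$, $\Wcal=[-1,1]$ and $f(z)=z+8\max\{z-2,0\}^2$. This function has a continuous positive derivative and is the identity on all prediction logits. A constant defined by those logits alone would be $L=1$, giving $\gamma L^2<1$ and $\alpha_0=\frac18$. However, $F_{1/8}(0)=\frac14$ and $F_{1/8}(\frac12)=\frac{25}{32}$. These values differ by $\frac{17}{32}>\frac12$, so $F_{1/8}$ is not a contraction.

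\end{document}
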